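# How Well Can We Split a Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flow given by its values on the arcs often has to be broken into source-sink paths before it can be used, and fewer paths are better. Let OPT be the smallest number of paths that carry the whole flow. Hartman et al. showed how to carry all but an ε-fraction of the flow on O(OPT/ε²) paths, and proved that OPT is NP-hard to approximate within some constant larger than 1.

We determine the best possible dependence on ε up to a logarithmic factor. There is an absolute constant c > 0 such that, for every sufficiently small fixed ε > 0, it is NP-hard to carry all but an ε-fraction of the flow on c·OPT/(ε log(1/ε)) paths. A standard rounding uses at most OPT/ε paths. For the complete decomposition of an integral flow with arc values at most U, we give a 2√U-approximation algorithm, and we show that a ratio of c√(U/log U) is NP-hard for every sufficiently large fixed U. Both lower bounds hold for acyclic flows whose arc values are powers of two.

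## I. INTRODUCTION

Optimization algorithms describe a flow arc by arc, but many applications need it path by path. In traffic engineering every path takes up state in the routers along it. In sequence assembly the paths are the sequences to be reconstructed. In both settings one looks for a decomposition with few paths.

Finding the smallest decomposition is NP-hard [11]. Hartman, Hassidim, Kaplan, Raz and Segalov [8] therefore proposed to leave an ε-fraction of the flow unrouted. Their algorithm uses O(1/ε²) times the number of paths in an optimal decomposition of the entire flow. This leaves two questions. Must the overhead be polynomial in 1/ε, or could it be, say, O(log(1/ε))? And what can be guaranteed when no flow may be left out?

### A. Our Results

We show that the overhead must be almost linear in 1/ε. Unless P = NP, for every sufficiently small fixed ε > 0, a polynomial time algorithm that routes a (1−ε)-fraction of the flow uses

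$$\Omega\!\left(\frac{1}{\varepsilon\log(1/\varepsilon)}\right)\cdot \mathrm{OPT}$$

paths on some inputs. A simple rounding needs only OPT/ε paths (Theorem III.2), so the correct exponent of 1/ε is 1. We include that upper bound for completeness and do not claim it as new.

For complete decompositions we consider integral flows with arc values at most U. We give an algorithm that uses at most 2√U·OPT paths (Theorem III.3). Unless P = NP, for every sufficiently large fixed U, every polynomial time algorithm has ratio

$$\Omega\!\left(\sqrt{U/\log U}\right).$$

In particular, when U is unrestricted, no constant ratio is possible unless P = NP.

Both lower bounds come from one deterministic reduction (Theorem IV.1). They hold for acyclic flows whose arc values are powers of two, whether path values are required to be integers or may be arbitrary positive reals. The algorithms also handle flows with cycles.

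We do not close the remaining gaps of log(1/ε) and √(log U). The exponent in the running time of the reduction grows with the hardness factor, so we state the lower bounds only for fixed ε and U.

### B. Related work

Vatinlen et al. [11] proved that minimizing the number of paths is strongly NP-hard. The closest work to this one is that of Hartman et al. [8]. Besides the bicriteria algorithm, they proved that the problem is APX-hard already for arc values in {1, 2, 4}. We know of no stronger published inapproximability bound. Grigorjew et al. [7] list the existence of a constant or logarithmic approximation as open.

Mumey et al. [10] obtained the ratio λ^{log U} log U, where λ is the length of the longest source-sink path. Cáceres et al. [3] obtained the ratio ⌈log U⌉ + 1 when paths may have negative integer values. Our lower bound shows that this guarantee does not extend to positive values unless P = NP. Logarithmic ratios are known for restricted classes of acyclic graphs [3], [7], and on acyclic graphs the problem is fixed parameter tractable in OPT [9].

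Baier, Köhler and Skutella [2] studied the problem of sending as much flow as possible on k paths in a capacitated graph. They approximate it using paths of equal value. The rounding in Section III is the idea behind their algorithm and that of [8]. A bicriteria bound of O(1/ε) is also quoted by Dias et al. [5], who attribute it to [8].

Our reduction starts from the hardness of hypergraph vertex cover, due to Dinur, Guruswami, Khot and Regev [6]. It uses two standard derandomization tools: pairwise independent sampling [4], and the vectors (1, γ, γ², …) familiar from small-bias spaces [1]. Its last step lets a few unit paths sweep up many unit arcs. This device appears in the bad examples for the greedy algorithm in [8] and [3].

## II. PRELIMINARIES

The input is an st-flow f of value F > 0, with rational arc values, in a directed graph with m arcs. We allow parallel arcs, which can be removed by subdivision. Logarithms are to base 2.

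A *routing* in a graph with capacities is a collection of paths from s to t, each with a positive real value, such that the total value on each arc is at most its capacity. The value of the routing is the sum of the values of its paths.

Now take the arc values of f as capacities. A routing of value F is a *decomposition* of f, and OPT is the smallest number of paths in a decomposition. A routing of value between (1−ε)F and F is an *ε-decomposition*. If f is acyclic, then the paths of a decomposition sum to f on every arc.

We use the classical flow decomposition theorem in the following form.

**Lemma II.1.** *A decomposition of f with at most m paths can be found in polynomial time. If f is integral, then the path values can be taken to be integers, and so there are at most F paths.*

A *cover* of a hypergraph is a set of vertices that meets every hyperedge.

**Theorem II.2** (Dinur et al. [6]). *For every fixed δ > 0 it is NP-hard to distinguish hypergraphs on N vertices that have a cover of size at most δN from those in which every cover has size at least N/2.*

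More precisely, for every fixed k ≥ 3 and η > 0, [6] proves a gap between covers of relative weight 1/(k−1) + η and 1 − η in k-uniform hypergraphs (Lemmas 4.2 and 4.3 of the arXiv version). As noted there, the weights are removed by duplicating vertices.

## III. BI-CRITERIA APPROXIMATION

For x > 0, give each arc e the capacity ⌊f(e)/x⌋. Let ν(x) be the minimum of ⌊F/x⌋ and the value of a maximum flow under these capacities. Take an integral flow of value ν(x), decompose it by Lemma II.1, and multiply the path values by x. We get a routing R(x) in f, of value xν(x), with at most ν(x) paths.

**Lemma III.1.** *F/x − OPT ≤ ν(x) ≤ F/x.*

*Proof:* The upper bound holds by definition. Let $w_1,\dots,w_{\mathrm{OPT}}$ be the path values in an optimal decomposition. Sending $\lfloor w_j/x\rfloor$ units on the jth path respects the rounded capacities. The value sent is an integer between F/x − OPT and F/x. ∎

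**Theorem III.2.** *For 0 < ε < 1, an ε-decomposition with at most OPT/ε paths can be found in polynomial time.*

*Proof:* Compute R(εF/k) for k = 1, …, m, and return the smallest one that is an ε-decomposition. For k = OPT, Lemma III.1 gives value at least (1−ε)F and at most OPT/ε paths. ∎

If f and x are integral, then the flow that R(x) leaves behind is integral too. We can route it with at most one path per unit, and choose x to balance the two parts.

**Theorem III.3.** *Let f be an integral flow with arc values at most U. In polynomial time we can find a decomposition of f, with integer path values, whose size is at most*

$$2\sqrt{F\cdot\mathrm{OPT}}\;\le\; 2\sqrt U\cdot\mathrm{OPT}.$$

*Proof:* For k = 1, …, m, set $x=\lceil\sqrt{F/k}\,\rceil$, subtract R(x) from f, and decompose the rest by Lemma II.1. Return the smallest result. For k = OPT, Lemma III.1 bounds the number of paths by

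$$\nu(x)+F-x\nu(x)\;\le\; F-(x-1)\left(\frac Fx-k\right)\;=\;\frac Fx+k(x-1)\;\le\;2\sqrt{Fk}.$$

No path carries more than U, so F ≤ U·OPT. ∎

## IV. HARDNESS RESULTS

This section proves our main theorem.

**Theorem IV.1.** *Fix an integer ℓ ≥ 1 and let $L=2^\ell$. Given an integer K and an acyclic flow f whose arc values are powers of two between 1 and 256ℓL², it is NP-hard to distinguish between the following cases.*

1. *f has a decomposition with at most K paths, all of integer value.*
2. *For ε = 1/(2048ℓL), every ε-decomposition of f has at least KL/10 paths.*

**Corollary IV.2.** *There is an absolute constant c > 0 with the following property. Fix $0\le\varepsilon\le 2^{-12}$ and $U\ge 2^{10}$. Unless P = NP, no polynomial time algorithm finds, for every acyclic integral flow with arc values at most U, an ε-decomposition with at most*

$$c\cdot\min\left\{\frac1{\varepsilon\log(1/\varepsilon)},\ \sqrt{\frac U{\log U}}\right\}\cdot\mathrm{OPT}$$

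*paths. For ε = 0 the first term is read as infinity. This remains true if the arc values are restricted to powers of two.*

*Proof:* Take the largest ℓ with 2048ℓLε ≤ 1 and 256ℓL² ≤ U. It exists because ℓ = 1 qualifies. One of the two conditions fails for ℓ + 1. If the first fails, then ℓ + 1 ≤ log(1/ε) gives L > 1/(4096 ε log(1/ε)). If the second fails, then ℓ + 1 ≤ log U gives L² > U/(1024 log U). An algorithm with ratio below L/10 would distinguish the two cases of Theorem IV.1. ∎

To prove the theorem, let H be an instance of Theorem II.2 with δ = 1/(128L), with N vertices and r hyperedges. We first build a graph G with capacities, and only at the end turn it into a flow.

Call a path in a routing of G *wide* if its value is larger than 1. The graph consists of blocks of levels 1, …, ℓ. In a block of level i, paths of value $2^i$ have to cross lanes that are meant for pairs of paths of value $2^{i-1}$. If H has a small cover, it suffices to leave a few lanes empty. If H has no small cover, then very little wide flow can cross the block unless much lane capacity is wasted.

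Wide flow could also reach the far side of the block by arriving on a lane. To prevent this, we first pass the contents of the lanes through blocks of level i − 1. The recursion ends with arcs of capacity 1, which no wide path can use.

### A. The block

Let $D=16^\ell$, and let q be the smallest power of two that is at least max{4N, (16L(D + r²))²}. For 1 ≤ i ≤ ℓ put

$$q_i=q^{16^{\ell-i}},\qquad d_i=16^i-6,\qquad T_i=q_i^{d_i},\qquad n=Nq^{D}.$$

These choices give

$$n=Nq_i^6T_i\quad(1\le i\le\ell),\qquad q_{i-1}=q_i^{16}\quad(2\le i\le \ell).\tag{1}$$

We describe the block of level i. Write $Q=q_i$, $d=d_i$, $T=T_i$, $w=2^i$ and $A=Q^2$. Let 𝔽 be the field with Q elements, and fix an arbitrary linear order on it. Fix a map E from 𝔽 to the hyperedges of H under which every hyperedge has at least Q/(2r) preimages.

*Tracks and layers.* There is one *track* for each vector $u\in\mathbb F^d$. The *rank* of u is the position of its first coordinate $u_1$ in the order on 𝔽. The block has $Q^5$ *layers*, numbered from 1. Track u has vertex-disjoint *junction arcs* $J(u,0),\dots,J(u,Q^5)$. Layer h lies between the junction arcs with indices h − 1 and h.

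*Rounds and cells.* The layers are divided into Q² *rounds* of Q³ consecutive layers. Each round has one layer for every triple (α, β, γ) ∈ 𝔽³. In this layer, track u is *assigned* the hyperedge $E(\alpha u_1+\beta)$. The *cells* of the layer are the T/Q lines in $\mathbb F^d$ with direction

$$y_\gamma=(1,\gamma,\dots,\gamma^{d-1}).$$

The cells partition the tracks, and each cell contains exactly one track of every rank.

*Bundles and lanes.* There is a *bundle* for every layer h, every cell of that layer, and every vertex v of H. Its *visitors* are the tracks of the cell whose assigned hyperedge contains v. List them by increasing rank as $u^1,\dots,u^g$, where 0 ≤ g ≤ Q. The bundle has A *lanes*, numbered 1, …, A. Each lane is a directed path of 2g + 1 arcs on new vertices. Arc number 2j of a lane is the *crossing* of visitor $u^j$.

*Routes.* For each visitor u of the bundle we add A + 1 *links*:

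- one from the head of J(u, h−1) to the tail of the crossing of u in lane 1;
- for each a < A, one from the head of its crossing in lane a to the tail of its crossing in lane a + 1;
- one from the head of its crossing in lane A to the tail of J(u, h).

These links and crossings form the *route* of u through the bundle.

*Inputs, outputs and capacities.* The arcs J(u, 0) are the *track inputs*, and the arcs $J(u,Q^5)$ are the *track outputs*. Two *lane inputs* enter the first vertex of each lane, and two *lane outputs* leave its last vertex. The tails of inputs and the heads of outputs lie outside the block. Lane inputs and lane outputs have capacity w/2. All other arcs have capacity w.

By (1), the number of lanes is $Q^5\cdot(T/Q)\cdot N\cdot A=n$ at every level.

The block is acyclic. The first and last vertices of lanes lie on no cycle inside it. Every other vertex is an endpoint of a junction arc or a crossing of exactly one track. An arc within one track advances in the order of layers and lanes, and an arc between two tracks increases the rank.

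### B. The network

We build G from the source onward, while maintaining a fixed set of *wires*. There are $n_i=2n$ wires of level i for 0 ≤ i < ℓ, and $n_\ell=2n\ell$ wires of level ℓ. At any time a wire of level i has one *open arc* of capacity $2^i$, whose tail has been created and whose head has not.

For each 1 ≤ i ≤ ℓ we make two choices, once for the whole construction. We distribute the wires of level i − 1 among the n lanes of the block of level i, two to a lane. We also split the wires of level i into *batches* of $T_i$ wires, and match each batch with the tracks of that block. This is possible by (1).

Let κ = ⌊N/(128L)⌋. We start with the source s and vertices $s_0,\dots,s_\ell$. The initial open arcs of level i leave $s_i$. We join s to $s_i$ by $k_i$ parallel arcs of capacity $2^i$, where

$$k_i=2n(1-\kappa/N)\quad(i<\ell),\qquad k_\ell=2n\ell .$$

Next we run Sweep(ℓ), which is defined recursively. Sweep(0) does nothing. For i ≥ 1, Sweep(i) performs the following two steps for each batch of level i in turn.

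1. Run Sweep(i − 1).
2. Attach a new block of level i. Its track inputs are the open arcs of the batch, and its lane inputs are the open arcs of all wires of level i − 1. The corresponding outputs become the open arcs of these wires.

Finally we let all open arcs enter a new vertex t′. For every arc leaving s, we add an arc of the same capacity from t′ to the sink t.

The graph G is acyclic, and its capacities are powers of two between 1 and L. If Sweep(i) attaches $z_i$ blocks, then $z_i=(n_i/T_i)(1+z_{i-1})$. Since ℓ is fixed, G is constructed in polynomial time.

Let $F_0=\sum_i k_i2^i$ be the total capacity leaving s. Then

$$\sum_i k_i\le 4n\ell,\qquad F_0\le 4n\ell L,\qquad \sum_i n_i2^i=F_0+\frac{2n\kappa}{N}(L-1)\le F_0+\frac n{64}.\tag{2}$$

At any stage before t′ is added, the open arcs are exactly the arcs that leave the set of vertices created so far, and no arc of G enters this set. So every path from s to t uses exactly one of these open arcs. In particular, a path enters each block at most once.

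### C. When H has a small cover

**Lemma IV.3.** *If H has a cover of size at most N/(128L), then G has a routing of value $F_0$ with at most 4nℓ paths, all of integer value.*

*Proof:* Enlarge the cover to a set C of exactly κ vertices. Call a wire of level i < ℓ *idle* if its lane, in the block of level i + 1, belongs to a bundle of a vertex in C. No wire of level ℓ is idle. Exactly $k_i$ wires of level i are not idle. We give each of them a path of value $2^i$, with its own arc out of s and its own arc into t. The path uses all the arcs that were ever open for this wire, and passes through blocks as follows.

When it enters a block by a lane input, it follows the lane. When it enters by the input of track u, it picks in each layer a vertex of C in the hyperedge assigned to u. It then follows the route of u through the bundle of that vertex.

Consider a block whose internal arcs have capacity w. In a bundle of a vertex outside C, each lane carries two paths of value w/2, and no route is used. In a bundle of a vertex in C, only routes are used. These routes are arc-disjoint, and each carries at most one path of value w. Each junction arc also carries at most one such path. So all capacities are respected. ∎

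### D. When H has no small cover

In this subsection we assume that every cover of H has at least N/2 vertices. We fix a routing of G of value at least $F_0-n/64$. The *load* of an arc is the total value of the paths using it, and its *room* is its capacity minus its load. By (2), the open arcs at any stage have total room at most n/32. In particular,

$$\text{the lane inputs of any block have total room at most } n/32.\tag{3}$$

The next three lemmas concern one block, and use the notation of Section IV-A. The first says that a bundle is too large for its visitors to change its room by much.

**Lemma IV.4.** *If a wide path follows an entire route through a bundle, then the lane inputs of this bundle have total room at least A/2.*

*Proof:* Let $\lambda_j$ be the sum, over the A lanes of the bundle, of the load of arc number 2j − 1. Thus $\lambda_1$ is the total load of the lane inputs.

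Add up the conservation equations at the endpoints of the A crossings of visitor $u^j$. The links between consecutive lanes cancel. So $\lambda_{j+1}-\lambda_j$ is the load of the first link of the route minus the load of its last link. Hence $\lambda_j\le\lambda_{j+1}+w$.

Suppose the wide path follows the route of $u^j$. It enters each crossing by a link, so in each lane arc number 2j − 1 has load less than w − 1. Therefore

$$\lambda_1\le\lambda_j+Qw\le A(w-1)+Qw\le Aw-A/2,$$

where we used A = Q² and Q ≥ 2w. The lane inputs of the bundle have total capacity Aw. ∎

Let X be a set of tracks. A cell of a layer is *full* for X if every hyperedge of H is assigned, in that layer, to some track of X in the cell.

**Lemma IV.5.** *If $|X|\ge T/(2L\sqrt Q)$, then in every round at least half of the pairs (layer, cell) are full for X.*

*Proof:* Let μ = |X|/T. Pick α, β, γ ∈ 𝔽 and $u\in\mathbb F^d$ uniformly and independently. The layer (α, β, γ) and the line through u with direction $y_\gamma$ form a uniformly random pair of the round. Let Y be the fraction of the points of this line that are in X. Note that Y does not depend on α and β.

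Let ψ be a nontrivial additive character of 𝔽, and expand the indicator of X as $\sum_{\xi\in\mathbb F^d}\hat X(\xi)\psi(\xi\cdot u)$. Then $\hat X(0)=\mu$, and $\sum_\xi|\hat X(\xi)|^2=\mu$ by Parseval's identity. Averaging along the line gives

$$Y=\sum_{\xi:\ \xi\cdot y_\gamma=0}\hat X(\xi)\,\psi(\xi\cdot u).$$

For ξ ≠ 0, the product $\xi\cdot y_\gamma$ is a nonzero polynomial in γ of degree less than d. By orthogonality of characters,

$$\mathbb E\,(Y-\mu)^2=\sum_{\xi\ne0}|\hat X(\xi)|^2\,\Pr_\gamma[\xi\cdot y_\gamma=0]\le\frac{\mu d}{Q}.$$

By Chebyshev's inequality, Y < μ/2 with probability at most 4d/(μQ).

Now fix γ and u with Y ≥ μ/2. The tracks of X on the line have distinct first coordinates. So, over the choice of α and β, their assigned hyperedges are pairwise independent. The number of these tracks that are assigned a given hyperedge has expectation at least μQ/(4r), and variance at most its expectation. It is therefore zero with probability at most 4r/(μQ).

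A union bound over the r hyperedges shows that the cell fails to be full with probability at most

$$\frac{4(d+r^2)}{\mu Q}\le\frac{8L(D+r^2)}{\sqrt Q}\le\frac12 .\qquad∎$$

**Lemma IV.6.** *The wide paths that enter the block by a track input and leave it by a track output have total value less than $T/\sqrt Q$.*

*Proof:* Let B be their total value, and suppose that $B\ge T/\sqrt Q$.

Such a path passes the layers in order. In layer h it goes from some arc J(u, h−1), through one bundle, to some arc J(u′, h). If it follows the route of u, then u′ = u. Otherwise it moves along a lane to the crossing of a later visitor, and the rank of u′ is larger than that of u. In this case we say that the path *switches*. There are only Q ranks, so each path switches in fewer than Q layers.

Call a round *good* if those of our paths that switch in it have total value at most B/2. Summed over all rounds, the value of the switching paths is at most QB. So at most 2Q ≤ Q²/2 rounds are not good.

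Fix a good round. Each of our paths that does not switch in this round stays on one track throughout it. Let X be the set of these tracks. The paths in question have total value at least B/2, and junction arcs have capacity w ≤ L. Hence $|X|\ge T/(2L\sqrt Q)$, and by Lemma IV.5 at least half of the pairs (layer, cell) of the round are full for X.

Consider a full cell. Let C be the set of vertices v such that some wide path follows an entire route through the bundle of v in this cell. Every hyperedge is assigned to a track of X in the cell, and a wide path on this track follows a route through the bundle of a vertex of that hyperedge. So C is a cover, and |C| ≥ N/2.

Thus Lemma IV.4 applies to at least half of the bundles, in at least half of the cells, of at least half of the rounds. That is at least 1/8 of the n/A bundles. The lane inputs then have total room at least

$$\frac18\cdot\frac nA\cdot\frac A2=\frac n{16},$$

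which contradicts (3). ∎

We now account for the wide paths that arrive on lanes. The fields were chosen so that the wide flow which survives level i − 1 is negligible even compared with a single batch of level i.

**Lemma IV.7.** *Let 1 ≤ i ≤ ℓ. At the end of any call to Sweep(i), the wide paths that use the open arcs of level i have total value at most $2n_i/\sqrt{q_i}$.*

*Proof:* We use induction on i. The arcs in question are the track outputs of the $n_i/T_i$ blocks of level i attached by this call. Consider one of these blocks.

Its lane inputs are the open arcs of level i − 1 at the end of a call to Sweep(i − 1). If i = 1, they have capacity 1 and no wide path uses them. If i > 1, then by the induction hypothesis and (1), the wide paths using them have total value at most

$$\frac{4n}{\sqrt{q_{i-1}}}=\frac{4Nq_i^6T_i}{q_i^8}\le\frac{T_i}{\sqrt{q_i}},$$

since $q_i\ge 4N$.

A wide path on a track output entered the block by a lane input or by a track input. Adding the bound of Lemma IV.6, the wide paths on the track outputs of the block have total value at most $2T_i/\sqrt{q_i}$. Summing over the blocks proves the lemma. ∎

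**Lemma IV.8.** *If every cover of H has at least N/2 vertices, then every routing of G of value at least $F_0-n/64$ has at least nℓL paths.*

*Proof:* The final open arcs of level ℓ have total capacity 2nℓL and total room at most n/32. By Lemma IV.7, wide paths contribute at most $4n\ell/\sqrt q\le n\ell/4$ to their load. The remaining load is at least

$$2n\ell L-\frac n{32}-\frac{n\ell}4\ge n\ell L .$$

It is carried by paths of value at most 1, each of which uses only one of these arcs. ∎

### E. From capacities to a flow

The capacities of G do not satisfy flow conservation. We repair this with arcs of small value. To keep the repair from increasing OPT by much, we take many copies of G and let the same unit paths serve all of them.

*Proof of Theorem IV.1:* Let σ be the power of two with 128ℓL ≤ σ < 256ℓL. For a vertex v ≠ s, t of G, let in(v) and out(v) be the total capacities entering and leaving v. The capacity leaving s and the capacity entering t are both $F_0$, so we can define

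$$Z=\sigma\sum_{v\ne s,t}\mathrm{in}(v)=\sigma\sum_{v\ne s,t}\mathrm{out}(v).$$

Take Z copies $G_1,\dots,G_Z$ of G that share only s and t. On each arc of each copy, let f be σ times the capacity. Add vertices $b_1,\dots,b_{Z-1}$, and put $b_0=s$ and $b_Z=t$. For every j and every vertex v ≠ s, t of $G_j$, add the following *auxiliary* arcs of flow value 1:

- σ·out(v) parallel arcs from $b_{j-1}$ to v;
- σ·in(v) parallel arcs from v to $b_j$.

Each such v receives and sends σ(in(v) + out(v)) units. Each $b_j$ with 0 < j < Z receives and sends Z units. So f is a flow, of value

$$F=Z\sigma F_0+Z\le 2Z\sigma F_0 .$$

The order $s,G_1,b_1,G_2,\dots,G_Z,t$ shows that f is acyclic. Its arc values are powers of two between 1 and σL < 256ℓL², and its size is polynomial. We set K = 5Znℓ.

Assume first that H has a cover of size at most N/(128L). In every copy use the routing of Lemma IV.3, multiplied by σ. What remains of f is an integral flow of value Z, which Lemma II.1 decomposes into at most Z paths of integer value. Altogether we use at most 4Znℓ + Z ≤ K paths.

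Assume next that every cover of H has at least N/2 vertices. Let ε = 1/(2048ℓL), and suppose that f has an ε-decomposition with fewer than KL/10 = ZnℓL/2 paths. A path that uses an auxiliary arc has value at most 1, so these paths carry less than ZnℓL/2 in total. Every other path lies within one copy.

Divide the values of the paths within $G_j$ by σ. This gives a routing of G, of value $F_0-\Delta_j$ for some $\Delta_j\ge0$. Using $F\ge Z\sigma F_0$ and then (2), we get

$$\sum_{j=1}^Z\Delta_j\le\frac{\varepsilon F+Zn\ell L/2}{\sigma}\le Z\left(2\varepsilon F_0+\frac{n\ell L}{2\sigma}\right)\le Z\left(\frac n{256}+\frac n{256}\right)=\frac{Zn}{128}.$$

So $\Delta_j\le n/64$ for at least Z/2 copies. By Lemma IV.8, each of these copies contains at least nℓL paths. This gives at least ZnℓL/2 paths, a contradiction. The theorem now follows from Theorem II.2. ∎
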